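\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\dist}{\mathrm{dist}}

\title{Balanced Retraining Seeks Optimal Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that decides who gets what also changes what people want. Hardt's stable signal principle asserts that retraining nevertheless finds the part of the outcome that the model did not cause. He proved it for affine retraining maps. We establish the principle for personalized allocation under nonlinear feedback, where receiving an item shifts a user's response to all items through an unknown positive semidefinite kernel of arbitrary strength. The learner refits by least squares and deploys a softmax that holds the total exposure of each item fixed. From every initialization, this process converges to a unique stable allocation. That allocation solves the optimal transport problem for the stable signal alone, up to a penalty that lies between one half and one times the usual entropic penalty. Its welfare guarantee therefore does not depend on the feedback at all. If the catalog satisfies a logarithmic Sobolev inequality, the relaxation time is quadratic in the feedback strength, and this is tight. For linear signals on a convex catalog of fixed dimension, the number of rounds is polynomial in both the feedback strength and the inverse accuracy. Without balanced exposure, retraining can take exponentially long or ignore the signal altogether.
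\end{abstract}

\section{Introduction}

Many predictions are made in order to allocate something. A platform predicts engagement and assigns videos to viewers. An agency predicts success and assigns workers to jobs. The assignment then leaves a mark: viewers develop a taste for what they were shown, and workers get better at jobs like the one they hold. The next model, fitted to the resulting data, finds evidence that the previous assignment was right. If this effect is much larger than the intrinsic differences in fit, one would expect early mistakes to last forever.

Hardt \cite{hardt} proposed that they need not. In his account, a weak model-independent component of the outcome, the \emph{stable signal}, determines where suitably normalized retraining ends up, however strong the feedback. His theorems cover settings in which the refitted predictor is an affine function of the deployed one. Allocation is not such a setting. Predictions act through a choice among items, users compete for those items, and an item can affect the response to other items in a nonlinear way. Recovering the direction of a predictor is also no longer the goal. We want to know whether people end up with the items that suit them.

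We show that they do, provided that deployment is randomized and \emph{balanced}, meaning that each item receives a fixed share of total exposure. The learner does not know the feedback, estimate it, or correct for it. Let $\alpha$ be the strength of the signal, $\beta$ the strength of the feedback, and $\tau$ the softmax temperature.

\begin{itemize}
\item Balanced retraining has a unique stable allocation and converges to it globally (Theorem~\ref{thm:converge}). The limit maximizes welfare under the stable signal minus a penalty, and feedback changes this penalty by a factor of at most two (Theorem~\ref{thm:welfare}). With $n$ items, for instance, the welfare loss is at most $(\tau/\alpha)\log n$ for every kernel and every $\beta$.

\item Under a logarithmic Sobolev inequality, the relaxation time for Lipschitz kernels is $O(1+(\beta/\tau)^2e^{4\alpha/\tau})$, with no further dependence on dimension (Theorem~\ref{thm:rate}). The feedback strength does not appear in the exponent. The result tolerates adversarial errors in the fitted models.

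\item For linear signals on a convex catalog, retraining reaches near-optimal welfare in time polynomial in both $\alpha/\tau$ and $\beta/\tau$, and stays there (Theorem~\ref{thm:convex}). The feedback can still be any Lipschitz positive semidefinite kernel.

\item On general catalogs, both the quadratic factor and an exponential factor in $\alpha/\tau$ are necessary. Balance cannot be dropped. We also determine exactly which symmetric kernels obey the principle as $\tau\to0$ (Section~\ref{sec:limits}).
\end{itemize}

\subsection{Related work}

Perdomo et al.\ \cite{perdomo} introduced performative prediction and proved that retraining contracts when feedback is weak. Stochastic and stateful versions have similar thresholds \cite{mendler,brown}. Beyond the threshold, computing a stable point is PPAD-hard in general \cite{anagnostides}. Farina and Perdomo \cite{farina1,farina2} compute stable mixtures for arbitrary feedback, but their guarantee does not relate the mixture to a model-independent signal. For rankings, reinforcement can produce several possible limits \cite{analytis}, and a standard remedy is to estimate the bias and remove it \cite{morik}. Dean and Morgenstern \cite{dean} study preferences that move toward recommended items. The closest result to ours is Hardt's theorem on normalized retraining \cite{hardt}. Our model is a counterpart of his, with the entire distribution of the deployed decision held fixed in place of its norm.

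Balanced deployment is entropic optimal transport \cite{cuturi}, which is also used to prevent collapse in self-labeling \cite{asano}. Relaxation toward optimal transport through rearrangements goes back to \cite{aht,brenier}. Conforti, Lacker, and Pal \cite{clp} design a diffusion on couplings that converges to the entropic optimal plan, with an exponential rate under sufficiently strong regularization. Our process runs in discrete time, is driven by an unknown kernel, and generally has a different limit. The idea that flattening a marginal removes barriers to mixing is familiar from adaptive biasing methods \cite{lrs}.

We borrow three tools. The first is Csisz\'ar's Pythagorean identity \cite{csiszar}. The second is the perturbation argument of Holley and Stroock \cite{holley}. The third is symmetric scaling of positive definite kernels: the two Cauchy--Schwarz steps in Theorem~\ref{thm:welfare} are forms of the convexity and positivity results for Sinkhorn divergences in \cite{feydy}. Hardion and Lavenant \cite{hardion} study gradient flows in the geometry of these divergences.

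\section{Preliminaries}

Each user has a type $X\sim\nu$ in a standard Borel space $\cX$. The catalog $\cZ$ is a compact metric space. The \emph{exposure budget} is a probability measure $\mu$ on $\cZ$ with full support. An \emph{allocation} is a joint law $\rho$ of a type and an item with marginals $\nu$ and $\mu$. The stable signal is a measurable function $f^*:\cX\times\cZ\to[0,1]$. Define welfare, optimal welfare, and mutual information by
\[
W(\rho)=\E_\rho f^*(X,Z),\qquad \OPT=\sup_\rho W(\rho),\qquad I(\rho)=\KL(\rho\,\|\,\nu\otimes\mu)\,.
\]

\paragraph{Distribution map.}
The population is a probability space of users $\omega$. In round $t$, user $\omega$ receives item $Z_t(\omega)$. Afterwards, the user's response $Y$ to an item $z$ has conditional mean
\begin{equation}\label{eq:model}
f_{t+1}(\omega,z)=\alpha f^*(X(\omega),z)+\beta\,k(Z_t(\omega),z)\,.
\end{equation}
Here $\alpha>0$, $\beta\ge0$, and $k:\cZ^2\to[-1,1]$ is continuous, symmetric, and positive semidefinite. As in \cite{hardt}, deployment may reweight the training pairs $(\omega,z)$ in any way that preserves the null sets of the product measure. Population least squares then returns \eqref{eq:model} as the next predictor.

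\begin{example}[Acquired taste]
Let $f^*(x,z)=\langle s(x),z\rangle$ and $k(z,z')=\langle z,z'\rangle$. The retrained user embedding is $\alpha s(X)+\beta Z_t$, a vector form of Hardt's recursion. A Gaussian kernel instead describes a user who warms to items resembling the last one.
\end{example}

\paragraph{Balanced retraining.}
Fix a temperature $\tau>0$. Using fresh randomness for each user, draw $Z_{t+1}(\omega)$ from the law proportional to
\[
\exp\bigl(f_{t+1}(\omega,z)/\tau-p_{t+1}(z)\bigr)\,\mu(dz)\,,
\]
where the \emph{prices} $p_{t+1}$ are chosen so that $Z_{t+1}\sim\mu$. They are computed from the predictor alone. Write $\rho_t$ for the law of $(X,Z_t)$. The initial allocation $\rho_0$ is arbitrary and may be deterministic.

\begin{definition}
An allocation $\rho$ is \emph{performatively stable} if $\rho_t=\rho$ implies $\rho_{t+1}=\rho$.
\end{definition}

Call a positive function \emph{regular} if its logarithm is bounded. Prices exist by the following result on Schr\"odinger systems \cite{carlier,dimarino}.

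\begin{fact}[Scaling]\label{fact:scaling}
Let $\Gamma$ be a regular function on a finite product of probability spaces. Exactly one probability density has the given measures as its marginals and equals $\Gamma$ times a product of regular functions of one coordinate each.
\end{fact}

If the problem is symmetric in two coordinates, uniqueness lets us take their factors to be equal. For two coordinates, the solution is the limit of Sinkhorn's iteration and so depends measurably on parameters.

\paragraph{Notation.}
Put
\[
A=\frac{\alpha}{\tau},\qquad S=\frac{\alpha+2\beta}{\tau},\qquad G(z,z')=e^{\beta k(z,z')/\tau},\qquad Gu(z)=\int G(z,z')u(z')\,d\mu(z')\,.
\]
The operator $G$ acts on the item variable. It is positive semidefinite on $L^2(\mu)$ by the Schur product theorem. Densities and unmarked integrals refer to $\nu\otimes\mu$ or $\nu\otimes\mu\otimes\mu$, and we identify laws with their densities. Let $\Phi(a,b)=a\log(a/b)-a+b\ge0$. We extend relative entropy to unnormalized densities by $\KL(a\|b)=\int\Phi(a,b)$. Recall that $\Hel(a,b)^2:=\int(\sqrt a-\sqrt b)^2\le\KL(a\|b)$.

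\section{Balanced retraining converges to a near-optimal allocation}

The analysis tracks two consecutive rounds. Let $\Pi$ be the set of laws on $\cX\times\cZ^2$ with marginals $\nu,\mu,\mu$. Let $\gamma_t\in\Pi$ be the law of $(X,Z_t,Z_{t+1})$, and write $\gamma^\top(x,z,z')=\gamma(x,z',z)$.

\begin{claim}[Update rule]\label{claim:update}
For $t\ge1$, we have $e^{-2S}\le\rho_t\le e^{2S}$ and $e^{-4S}\le\gamma_t\le e^{4S}$. Set $v_t=e^{Af^*-p_t}$ and, for $t\ge2$, set $y_t=\rho_{t-1}/Gv_t$ and $g_t=Gy_t/Gv_{t+1}$. Then
\begin{equation}\label{eq:update}
\begin{aligned}
\gamma_{t-1}^\top(x,z,z')&=v_t(x,z)\,G(z,z')\,y_t(x,z')\,,\\
\gamma_t(x,z,z')&=v_t(x,z)\,G(z,z')\,g_t(x,z)\,v_{t+1}(x,z')\,.
\end{aligned}
\end{equation}
\end{claim}

\begin{proof}
Given $(X,Z_{t-1})=(x,z)$, the item $Z_t$ has density $G(z,\cdot)v_t(x,\cdot)/Gv_t(x,z)$. The score $f_t/\tau$ ranges over an interval of length $S$. Balance expresses $e^{p_t}$ as a positive mixture of the functions $e^{f_t(\omega,\cdot)/\tau}$, so $p_t$ also oscillates by at most $S$. The transition density therefore lies in $[e^{-2S},e^{2S}]$, which gives the bounds. Multiplying it by $\rho_{t-1}$ gives the first formula. Hence $\rho_t=v_tGy_t$, and one more transition gives the second.
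\end{proof}

Apply Fact~\ref{fact:scaling} to $\Gamma(x,z,z')=e^{Af^*(x,z)+Af^*(x,z')}G(z,z')$. We obtain a symmetric law in $\Pi$,
\[
\gamma^*(x,z,z')=v(x,z)\,G(z,z')\,v(x,z'),\qquad v(x,z)=e^{Af^*(x,z)-c(x)-p(z)}\,.
\]
Let $\rho^*$ be its $(x,z)$-marginal. The conditional law of $z'$ under $\gamma^*$ is a balanced softmax of the required form, so $\rho^*$ is stable. Define
\[
H_t=\KL(\gamma_t\|\gamma^*),\qquad D_t=\KL(\gamma_{t-1}^\top\|\gamma_t)\,,
\]
and let $V(\gamma)=\E_\gamma[\alpha f^*(X,Z)+\alpha f^*(X,Z')+\beta k(Z,Z')]$.

\begin{claim}[Descent]\label{claim:descent}
Let $\gamma\in\Pi$.
\begin{enumerate}
\item[(a)] $\KL(\gamma\|\gamma^*)=\KL(\gamma\|1)-V(\gamma)/\tau+\mathrm{const}$.
\item[(b)] If $\gamma^\circ$ is $\Gamma$ times regular functions of one coordinate each, then $\KL(\gamma\|\gamma^*)\le\KL(\gamma\|\gamma^\circ)$.
\item[(c)] If $\gamma$ has $(x,z)$-marginal $\rho_t$ with $t\ge1$, then $\KL(\gamma\|\gamma^*)=\KL(\gamma\|\gamma_t)+H_t$.
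\end{enumerate}
In particular, $H_1\le6S$ and $H_{t-1}-H_t=D_t$ for $t\ge2$.
\end{claim}

\begin{proof}
A sum of functions of one coordinate has the same integral under every law in $\Pi$. Applied to $\log(\gamma^*/\Gamma)$, this gives (a). Applied to $\log(\gamma^*/\gamma^\circ)$, it gives $\KL(\gamma\|\gamma^\circ)=\KL(\gamma\|\gamma^*)+\KL(\gamma^*\|\gamma^\circ)$ and hence (b). For (c), note that $\log(\gamma_t/\gamma^*)$ is a function of $(x,z)$ plus a function of $z'$, so its integral under $\gamma$ is $H_t$.

By (a) and Claim~\ref{claim:update}, $H_1\le4S+(2\alpha+2\beta)/\tau\le6S$. The last identity is (c) for $\gamma=\gamma_{t-1}^\top$, since $\gamma^*$ is symmetric.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:converge}
The allocation $\rho^*$ is the only stable allocation. For every initialization and every $t\ge1$,
\[
\KL(\rho_t\|\rho^*)\le6S\bigl(1-e^{-2\beta/\tau}\bigr)^{t-1}\,.
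\]
\end{theorem}

\begin{proof}
Fix $t\ge2$. The number $a(x)=\int y_t\,d\mu\big/\int v_{t+1}\,d\mu$ minimizes $a\mapsto\int\Phi(y_t,av_{t+1})\,d\mu$. Put
\[
Q=\int v_t(x,z)\,\Phi\bigl(y_t(x,z'),\,a(x)v_{t+1}(x,z')\bigr)\,.
\]
Since $\Phi$ is homogeneous of degree one, \eqref{eq:update} gives $D_t\ge e^{-\beta/\tau}Q$. Apply Claim~\ref{claim:descent}(b) to $\gamma_{t-1}^\top$ with $\gamma^\circ=a(x)v_t(x,z)G(z,z')v_{t+1}(x,z')$. It gives $H_{t-1}\le e^{\beta/\tau}Q$. Thus $H_t=H_{t-1}-D_t\le(1-e^{-2\beta/\tau})H_{t-1}$. Finally, $\KL(\rho_t\|\rho^*)\le H_t$ by data processing. Convergence from every initialization implies uniqueness.
\end{proof}

This rate is poor when feedback is strong, and Sections~\ref{sec:rate} and~\ref{sec:convex} improve it. First we identify the limit. Up to this point we have not used that $k$ is positive semidefinite.

\subsection{Feedback changes the penalty by at most a factor of two}

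Without feedback, one round produces the maximizer of $\alpha W-\tau I$. Nearly the same description holds at every feedback strength.

\begin{theorem}[Stable signal principle for allocations]\label{thm:welfare}
There is a functional $R$ on regular allocations, independent of $\alpha$ and $f^*$, such that
\[
\tfrac12I(\rho)\le R(\rho)\le I(\rho)\,.
\]
The objective $\alpha W-\tau R$ is nondecreasing along $\rho_1,\rho_2,\dots$, and $\rho^*$ is its unique maximizer. Moreover, for every allocation $\rho$,
\begin{equation}\label{eq:welfare}
W(\rho^*)\ge W(\rho)-\frac\tau\alpha I(\rho)\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ be regular. For each $x$, apply Fact~\ref{fact:scaling} to $G$ with both marginals $\rho(x,\cdot)\mu$. This gives a regular function $u$ with $u\,Gu=\rho$. Define the \emph{symmetric lift}
\[
\sigma_\rho(x,z,z')=u(x,z)\,G(z,z')\,u(x,z')\,.
\]
It lies in $\Pi$, and $\langle u,Gu\rangle=1$ for each $x$. Let $\bar u(z)$ be the function obtained from $\rho\equiv1$, so that $G\bar u=1/\bar u$. Set
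\[
R(\rho)=\int\rho\log(u/\bar u)\,.
\]
Then $2R(\rho)$ is the relative entropy between the lifts of $\rho$ and of $1$. By data processing it is at least $I(\rho)$. For the other direction, Cauchy--Schwarz gives, for each $x$,
\begin{equation}\label{eq:cs}
\int\frac u{\bar u}\,d\mu=\langle u,G\bar u\rangle\le\langle u,Gu\rangle^{1/2}\langle\bar u,G\bar u\rangle^{1/2}=1\,.
\end{equation}
By Jensen's inequality, $\int\log(u/\bar u)\,d\rho'\le I(\rho')$ for every allocation $\rho'$. Taking $\rho'=\rho$ yields $R\le I$.

The lift of $\rho^*$ is $\gamma^*$, with $u=v$. The form of $v$ shows that $\int\log(v/\bar u)\,d\rho=AW(\rho)-c_0$ for a constant $c_0$ and all allocations $\rho$. In particular, $c_0=AW(\rho^*)-R(\rho^*)\le AW(\rho^*)$. Applying \eqref{eq:cs} to $v$ gives $AW(\rho)-c_0\le I(\rho)$, which proves \eqref{eq:welfare}. For regular $\rho$,
\begin{equation}\label{eq:lift}
\tfrac12\KL(\sigma_\rho\|\gamma^*)=\int\rho\log(u/v)=c_0-\bigl(AW(\rho)-R(\rho)\bigr)\,,
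\end{equation}
so $\rho^*$ is the unique maximizer.

It remains to prove monotonicity. Let $u_t$ correspond to $\rho_t$, and put $F_t=\KL(\sigma_{\rho_t}\|\gamma^*)$. By Cauchy--Schwarz, the density $u_t(x,z)G(z,z')u_{t+1}(x,z')$ has mass at most one. Jensen's inequality gives
\[
0\le\int\gamma_t\log\frac{\gamma_t}{u_t(x,z)G(z,z')u_{t+1}(x,z')}=H_t-\tfrac12F_t-\tfrac12F_{t+1}\,.
\]
Claim~\ref{claim:descent}(c) gives $F_t=H_t+\KL(\sigma_{\rho_t}\|\gamma_t)\ge H_t$. Therefore $F_{t+1}\le H_t\le F_t$, and \eqref{eq:lift} completes the proof.
\end{proof}

For later use, the last lines also show that
\begin{equation}\label{eq:nearlift}
\KL(\sigma_{\rho_t}\|\gamma_t)=F_t-H_t\le H_{t-1}-H_t=D_t\qquad(t\ge2)\,.
\end{equation}

\paragraph{Choosing the temperature.}
Partition $\cZ$ into $N$ cells on which every $f^*(x,\cdot)$ varies by at most $\delta$. Given any allocation, resample the item from $\mu$ within its cell. The result is an allocation with $I\le\log N$ that loses at most $\delta$ in welfare. So \eqref{eq:welfare} gives
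\[
W(\rho^*)\ge\OPT-\delta-\frac\tau\alpha\log N\,.
\]
One temperature thus achieves a given accuracy for all kernels and all feedback strengths at once.

\begin{remark}[Performative optimality]
Since $2k(z,z')\le k(z,z)+k(z',z')$, no policy that meets the budget in every round has mean realized response above $\alpha\OPT+\beta\int k(z,z)\,d\mu$. With $n$ items, use Claim~\ref{claim:descent}(a) to compare $\gamma^*$ with laws for which $Z'=Z$. These have $\KL(\gamma\|1)\le2\log n$, so
\[
2\alpha\bigl(\OPT-W(\rho^*)\bigr)+\beta\Bigl(\int k(z,z)\,d\mu-\E_{\gamma^*}k(Z,Z')\Bigr)\le2\tau\log n\,.
\]
The stable allocation is therefore also within $2\tau\log n$ of the best realized response, feedback included.
\end{remark}

\section{Strong feedback slows retraining only quadratically}\label{sec:rate}

Write $|\nabla h|(z)=\limsup_{\tilde z\to z}|h(\tilde z)-h(z)|/\dist(\tilde z,z)$, always in the item variable. Suppose that $k$ is $L$-Lipschitz in each argument, and put
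\[
B=\beta L/\tau\,.
\]
By \eqref{eq:update}, only the factor $g_t$ keeps $\gamma_t$ from having the product form of $\gamma^*$. The next claim shows that $g_t$ is nearly flat in any round that makes little progress.

\begin{claim}[Slow rounds are flat]\label{claim:flat}
For $t\ge2$, the function $\log g_t(x,\cdot)$ is $2B$-Lipschitz, and
\[
\int\rho_t\,|\nabla\log g_t|^2\le2B^2D_t\,.
\]
\end{claim}

\begin{proof}
Fix $(x,z)$. Let $K^-$ and $K^+$ be the conditional laws of $z'$ under $\gamma_{t-1}^\top$ and $\gamma_t$. Their densities are proportional to $G(z,\cdot)y_t$ and $G(z,\cdot)v_{t+1}$. The function $\psi=\log G(\tilde z,\cdot)-\log G(z,\cdot)$ satisfies $|\psi|\le B\,\dist(\tilde z,z)$, and
\[
\log g_t(x,\tilde z)-\log g_t(x,z)=\log\E_{K^-}e^\psi-\log\E_{K^+}e^\psi\,.
\]
This proves the Lipschitz bound. Expanding to first order gives $|\nabla\log g_t|\le B\|K^--K^+\|_1$. Now use Pinsker's inequality and the chain rule $D_t=\int\rho_t\,\KL(K^-\|K^+)$.
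\end{proof}

We say that $\mu$ satisfies a logarithmic Sobolev inequality with constant $C_\mu$ if every positive Lipschitz function $h$ obeys
\begin{equation}\label{eq:lsi}
\int\Phi\Bigl(h,\int h\,d\mu\Bigr)d\mu\le C_\mu\int h\,|\nabla\log h|^2\,d\mu\,.
\end{equation}
Uniform measures on unit spheres of positive dimension and on convex bodies of diameter one satisfy \eqref{eq:lsi} with an absolute constant \cite{bgl,frieze}.

\begin{theorem}[Quadratic dependence on feedback]\label{thm:rate}
Assume \eqref{eq:lsi} and let $\Lambda=8C_\mu B^2e^{4A}$. For every initialization and every $t\ge1$,
\[
\KL(\rho_t\|\rho^*)\le6S\Bigl(\frac{\Lambda}{1+\Lambda}\Bigr)^{t-1}\,.
\]
\end{theorem}

\begin{proof}
Fix $t\ge2$. Normalize $g_t$ across types by setting $\bar g(z)=\int g_t\,d\nu$ and $h=g_t/\bar g$. Then $\rho_t=hm$ with $m=\bar g\,v_t\,Gv_{t+1}$. The type enters $m$ only through two factors $e^{Af^*}$, so $m(x,z)\le e^{2A}m(x',z)$ for all $x,x'$. Balance gives $\int hm\,d\nu=1$, and also $\int h\,d\nu=1$. It follows that
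\begin{equation}\label{eq:m}
e^{-2A}\le m\le e^{2A}\,.
\end{equation}
This bound involves neither $\beta$ nor the prices.

Fatou's lemma gives $|\nabla\log\bar g|\le\int h|\nabla\log g_t|\,d\nu$. Hence $\int h|\nabla\log h|^2\le4\int h|\nabla\log g_t|^2$. Let $a(x)=\int h\,d\mu$. Using \eqref{eq:m}, then \eqref{eq:lsi} for each $x$, and then \eqref{eq:m} and Claim~\ref{claim:flat}, we get
\[
\int m\,\Phi(h,a)\le4C_\mu e^{2A}\int h|\nabla\log g_t|^2\le4C_\mu e^{4A}\int\rho_t|\nabla\log g_t|^2\le\Lambda D_t\,.
\]
By \eqref{eq:update}, the density $\gamma^\circ=\gamma_t\,a/h$ has the form required in Claim~\ref{claim:descent}(b). Both $\gamma_{t-1}^\top$ and $\gamma_t$ have $(x,z)$-marginal $hm$, so
\begin{equation}\label{eq:pl}
H_{t-1}\le\KL(\gamma_{t-1}^\top\|\gamma^\circ)=D_t+\int m\,\Phi(h,a)\le(1+\Lambda)D_t\,.
\end{equation}
Combine this with $H_t=H_{t-1}-D_t$ and iterate.
\end{proof}

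The target accuracy fixes $A$ independently of $\beta$. As $\beta/\alpha$ grows, that accuracy is reached in $O((\beta/\alpha)^2\log(\beta/\alpha))$ rounds.

\subsection{Inexact retraining}

The fitted model may differ from \eqref{eq:model} because of estimation error or unmodeled effects. Such errors do not accumulate.

\begin{proposition}[Stability under errors]
In the setting of Theorem~\ref{thm:rate}, suppose each deployed predictor is within $\varepsilon\tau$ of \eqref{eq:model} in supremum norm, where $\varepsilon\le1$. The errors may depend arbitrarily on the past. With $\Lambda'=C(1+S)(1+\Lambda)$ for an absolute constant $C$,
\[
\KL(\rho_t\|\rho^*)\le(6S+4)(1-1/\Lambda')^{t-1}+2\Lambda'\varepsilon^2\,.
\]
\end{proposition}

\begin{proof}
Let $\hat\gamma_t$ be the actual law of $(X,Z_t,Z_{t+1})$. Let $\gamma_t$ be the law that an exact step from $\rho_t$ would produce, and keep $H_t=\KL(\gamma_t\|\gamma^*)$. The density bounds of Claim~\ref{claim:update} hold with $S+2$ in place of $S$, and $H_1\le6S+4$.

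The exact and actual joint laws of a user and the next item have the same marginals. The normalizers and prices therefore cancel in the sum $J$ of their two relative entropies. What remains is at most $\varepsilon$ times their $L^1$ distance, so $J\le\varepsilon\sqrt J$ by Pinsker's inequality. Data processing gives $\KL(\hat\gamma_t\|\gamma_t)\le\varepsilon^2$. For $t\ge2$, put $\hat D=\KL(\hat\gamma_{t-1}^\top\|\gamma_t)$. Two applications of Claim~\ref{claim:descent}(c) give
\[
H_t+\hat D=\KL(\hat\gamma_{t-1}\|\gamma^*)\le H_{t-1}+\varepsilon^2\,.
\]

Let $\gamma'$ have the $(x,z)$-marginal of $\gamma_{t-1}^\top$ and the conditional law of $z'$ from $\gamma_t$. The pair $\gamma_{t-1}^\top,\gamma'$ has the form \eqref{eq:update}. The proof of \eqref{eq:pl} did not use the $z'$-marginal of the second law, so $H_{t-1}\le(1+\Lambda)\KL(\gamma_{t-1}^\top\|\gamma')$. Data processing gives $\Hel(\gamma_t,\gamma')\le\varepsilon$. Passing through $\hat\gamma_{t-1}^\top$ and $\gamma_t$, we get $\Hel(\gamma_{t-1}^\top,\gamma')\le2\varepsilon+\hat D^{1/2}$. Probability densities satisfy $\KL(a\|b)\le(2+\log\sup(a/b))\Hel(a,b)^2$ \cite{birge}. Hence $H_{t-1}\le\Lambda'(\varepsilon^2+\hat D)$, and
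\[
H_t\le(1-1/\Lambda')H_{t-1}+2\varepsilon^2\,.\qedhere
\]
\end{proof}

\section{Convex catalogs give polynomial convergence}\label{sec:convex}

Higher accuracy requires larger $A$, which makes the factor $e^{4A}$ expensive. We now remove it for signals given by an inner product of user and item embeddings.

\begin{theorem}[Polynomial time to near-optimal welfare]\label{thm:convex}
Let $\cZ\subset\R^d$ be a convex body of diameter at most one. Let $\mu$ have density in $[1/M,M]$ relative to the uniform distribution. Suppose that $f^*(x,z)=\langle s(x),z\rangle+b(x)$ with $|s(x)|\le1$, that $k$ is $L$-Lipschitz in each argument, and that $A\ge2$. There is a constant $C=C(d,M)$ such that, from every initialization,
\[
W(\rho_t)\ge\OPT-\frac{2d\log A+C}{A}\qquad\text{for all }t\ge CA^{4d}(S+B)^{13}\,.
\]
\end{theorem}

The proof looks at the users whose item barely changes during a slow round. Positive semidefiniteness ensures that there are enough of them. Their types nearly follow an exponential family indexed by the item. Its log-partition function is nearly convex, and it yields a dual certificate of optimality.

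\begin{proof}
The term $b(x)$ affects neither the dynamics nor differences in welfare, so we drop it. Write $\theta=As(x)$ and $K=S+B\ge A+B$. The symbol $\lesssim$ hides factors depending only on $d$ and $M$. Partition $\cZ$ into $N\lesssim A^d$ cells of diameter at most $1/A$, and write $z\sim z'$ for points in the same cell. Let
\[
\varepsilon=cA^{-d}K^{-4}
\]
for a sufficiently small $c=c(d,M)\in(0,1)$. Since $\sum_{t\ge2}D_t\le6S$, some round $2\le t_0\lesssim A^{4d}K^{13}$ has $D:=D_{t_0}\le\varepsilon^3/N$. Let $\rho,\gamma,g$ belong to this round, and let $\sigma=\sigma_\rho$. Define
\[
P(z)=\log\int g\,e^{2\langle\theta,z\rangle}d\nu,\qquad w(x,z)=g\,e^{2\langle\theta,z\rangle-P(z)},\qquad\xi(z)=\int w\,|\nabla\log g|\,d\nu\,.
\]
Then $\int w\,d\nu=1$ and $\xi\le2B$.

\medskip\noindent\emph{Step 1: Comparing $w$ with $\rho$.}
Let $\rho^\circ(x,z)=\int_{z'\sim z}\gamma(x,z,z')\,d\mu(z')$ and $\ell(z)=\int\rho^\circ d\nu$. Clearly $\rho^\circ\le\rho$ and $\ell\le1$. By \eqref{eq:update}, $\gamma$ equals $g\,e^{\langle\theta,z+z'\rangle}$ times a function of $(z,z')$. Also $|\langle\theta,z'-z\rangle|\le1$ within a cell. So $\rho^\circ/w$ is within a factor $e$ of a function of $z$ alone, and integrating over $x$ shows that
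\begin{equation}\label{eq:stay}
e^{-2}\ell w\le\rho^\circ\le e^2\ell w\,.
\end{equation}

Fix $x$, and denote conditional laws by a subscript. For $F\subseteq\cZ$, Cauchy--Schwarz gives
\[
\rho_x(F)^2=\langle u1_F,Gu\rangle^2\le\langle u1_F,G(u1_F)\rangle=\sigma_x(F\times F)\,.
\]
Given a measurable $E\subseteq\cX\times\cZ$, apply this to the intersection of its $x$-section with each cell. Summing over cells and averaging over $x$ gives $\rho(E)^2\le N\sigma\{(x,z)\in E,\ z'\sim z\}$. Moreover, $\sigma\le2\gamma+2(\sqrt\sigma-\sqrt\gamma)^2$ pointwise, and $\Hel(\sigma,\gamma)^2\le D$ by \eqref{eq:nearlift}. Therefore
\begin{equation}\label{eq:transfer}
\rho(E)^2\le2N\int_E\rho^\circ+2\varepsilon^3\,.
\end{equation}

Let $F=\{z:\ell(z)\le\varepsilon/N\}$. Taking $E=\cX\times F$ gives $\mu(F)^2\le2\varepsilon\mu(F)+2\varepsilon^3$, so $\mu(F)\le4\varepsilon$. Outside $F$, \eqref{eq:stay} gives $w\le e^2N\rho/\varepsilon$. By Cauchy--Schwarz and Claim~\ref{claim:flat},
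\begin{equation}\label{eq:xi}
\int\xi\,d\mu\le8B\varepsilon+\Bigl(\frac{e^2N}{\varepsilon}\,2B^2D\Bigr)^{1/2}\le12B\varepsilon\,.
\end{equation}

\medskip\noindent\emph{Step 2: $P$ is close to a convex function.}
Let $m(z)=\int\theta w\,d\nu$, so that $|m|\le A$. Both $P$ and $m$ are Lipschitz. By Rademacher's theorem and Fubini's theorem, we may differentiate under the integral at almost every $z$:
\[
\nabla P=2m+\int w\,\nabla\log g\,d\nu,\qquad\nabla m=\int(\theta-m)(2\theta+\nabla\log g)^\top w\,d\nu\,.
\]
The term $2\theta$ contributes twice a covariance matrix. Hence, for every unit vector $y$,
\begin{equation}\label{eq:hessian}
|\nabla P-2m|\le\xi,\qquad y^\top(\nabla m)y\ge-2A\xi\,.
\end{equation}

Let $r=1/A$ and let $U$ be uniform on $\cZ$. For a function $h$ on $\cZ$, put $\bar h(z)=\E\,h((1-r)z+rU)$. The argument lies in $\cZ$ by convexity and has density at most $MA^d$ relative to $\mu$. So \eqref{eq:xi} gives $\bar\xi\le\delta:=12MA^dB\varepsilon$ everywhere. For small $c$ we have $(1+2A)\delta\le1$.

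Set $\zeta=2(1-r)\bar m$. Averaging \eqref{eq:hessian} gives $|\nabla\bar P-\zeta|\le\delta$ and $y^\top(\nabla\zeta)y\ge-4A\delta$. Integrating along the segment from $z$ to $z'$, we obtain
\[
\bar P(z')\ge\bar P(z)+\langle\zeta(z),z'-z\rangle-1\,.
\]
Consequently, the function $\Psi(z')=\sup_z\{\bar P(z)+\langle\zeta(z),z'-z\rangle\}$ is convex, is $2A$-Lipschitz, and satisfies $\bar P\le\Psi\le\bar P+1$.

Since $|\nabla P|\le2A+\xi$,
\[
|P(z)-\bar P(z)|\le2+\E\int_0^r\xi((1-\lambda)z+\lambda U)\,d\lambda\,.
\]
For fixed $U$ and $\lambda\le1/2$, the map $z\mapsto(1-\lambda)z+\lambda U$ pushes $\mu$ to a measure bounded by $2^dM^2\mu$. So the last term has $\mu$-mean $\lesssim B\varepsilon$. Markov's inequality gives
\begin{equation}\label{eq:close}
\mu\{|P-\Psi|>4\}\lesssim B\varepsilon\,.
\end{equation}

\medskip\noindent\emph{Step 3: From local to global.}
Let $\hat P$ be $P$ clipped to the interval $[\Psi-4,\Psi+4]$. The difference $P-\hat P$ has Lipschitz constant $\lesssim K$, and its gradient vanishes almost everywhere outside the set in \eqref{eq:close}. Thus $\int|\nabla(P-\hat P)|\,d\mu\lesssim K^2\varepsilon$.

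Let $q(x,\cdot)$ be the probability density proportional to $e^{2\langle\theta,z\rangle-\hat P(z)}$ with respect to $\mu$. This law is within a factor $M^2e^8$ of a log-concave law on $\cZ$. Every log-concave law on a set of diameter at most one satisfies the Cheeger inequality $\E|h-\E h|\le C_0\E|\nabla h|$ for Lipschitz $h$, with an absolute constant $C_0$ \cite{kls,bobkov}. A bounded change of density changes only the constant. Apply the inequality under $q(x,\cdot)$ to $h=w/q$, which for fixed $x$ is a multiple of $ge^{\hat P-P}$. With $a(x)=\int w\,d\mu$, integration over $x$ gives
\begin{equation}\label{eq:global}
\int|w-aq|\lesssim\int w\,\bigl(|\nabla\log g|+|\nabla(P-\hat P)|\bigr)\lesssim K^2\varepsilon\,.
\end{equation}
Note that $\int a\,d\nu=1$.

\medskip\noindent\emph{Step 4: The dual certificate.}
Define
\[
\Delta(x,z)=\max_{y\in\cZ}\{2\langle\theta,y\rangle-\Psi(y)\}-\{2\langle\theta,z\rangle-\Psi(z)\}\,.
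\]
It is $4A$-Lipschitz in $z$ and takes values in $[0,4A]$. Every allocation $\rho'$ has the same marginals as $\rho$, so $2A(W(\rho')-W(\rho))=\E_\rho\Delta-\E_{\rho'}\Delta$. Hence
\begin{equation}\label{eq:dual}
2A\bigl(\OPT-W(\rho)\bigr)\le\E_\rho\Delta\,.
\end{equation}
If $y$ attains the maximum, then $\Delta\le4$ on $(1-r)y+r\cZ$, a set of $\mu$-measure at least $A^{-d}/M$. It follows that $q\lesssim A^de^{-\Delta}$.

For $\lambda\ge0$, let $E_\lambda=\{\Delta+\log\rho>2d\log A+\lambda\}$. On this set $q\lesssim A^{-d}e^{-\lambda}\rho$, and so $\int_{E_\lambda}aq\lesssim A^{-d}e^{-\lambda}$. Combining \eqref{eq:transfer}, \eqref{eq:stay}, and \eqref{eq:global},
\[
\rho(E_\lambda)^2\lesssim A^d\bigl(A^{-d}e^{-\lambda}+K^2\varepsilon\bigr)+\varepsilon^3\lesssim e^{-\lambda}+K^{-2}\,.
\]
We also have $\Delta+\log\rho\le4A+2S\le6K$. Integrating $\rho(E_\lambda)$ over $0\le\lambda\le6K$ gives
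\[
\E_\rho\Delta+I(\rho)\le2d\log A+C\,.
\]
Finally, let $t\ge t_0$. Theorem~\ref{thm:welfare} and \eqref{eq:dual} give
\[
AW(\rho_t)\ge AW(\rho_t)-R(\rho_t)\ge AW(\rho)-I(\rho)\ge A\,\OPT-2d\log A-C\,.\qedhere
\]
\end{proof}

\section{Limits of the principle}\label{sec:limits}

\subsection{Balance cannot be dropped}

Suppose all prices are set to zero. Take $\mu$ uniform on $[0,1]$ and $k(z,z')=(1+z)(1+z')/4$. The feedback term then has slope at least $\beta/4$ in the next item. As $\beta\to\infty$, every user receives an item near $1$ in every round, whatever the signal. Even feedback that favors neither end of the catalog causes exponential delay.

\begin{proposition}[Lock-in without balance]
Let $X$ be uniform on $\{\pm1\}$ and $\mu$ uniform on $[-1,1]$. Let $f^*(x,z)=(1+xz)/2$, $k(z,z')=zz'$, and $\beta\ge2\alpha$. Then $\OPT=3/4$, but from some initial allocation, retraining without prices has
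\[
\E f^*(X,Z_t)\le\tfrac58+te^{-\beta/(8\tau)}\,.
\]
\end{proposition}

\begin{proof}
The best allocation matches signs and has welfare $3/4$. Start with $Y_0=XZ_0$ uniform on $[-1,0]$ and independent of $X$. Given $Y_t=XZ_t\le-1/2$, the variable $Y_{t+1}$ has density proportional to $e^{-\lambda y}$ on $[-1,1]$, with $\lambda\ge\beta/(4\tau)$. It exceeds $-1/2$ with probability at most $e^{-\lambda/2}$. Half of the users start in $[-1,-1/2]$, where $f^*\le1/4$. A union bound over rounds finishes the proof.
\end{proof}

\subsection{The rate on general catalogs is tight}

The next example matches Theorem~\ref{thm:rate} up to the constant in the exponent. Its signal is affine in the embedding $(\cos z,\sin z,\cos2z,\sin2z)$, so linearity of the signal alone does not suffice for Theorem~\ref{thm:convex}.

\begin{proposition}[Lower bound]
Let $\nu=\mu$ be uniform on the circle $\R/2\pi\mathbb Z$. Let $k=1-\frac2\pi\dist$, $L=2/\pi$, and
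\[
f^*(x,z)=F(z-x),\qquad F(y)=\tfrac14(2\cos^2y+\cos y+1)\,.
\]
Then $\OPT=1$. There are absolute constants $A_0,c>0$ such that, whenever $A\ge A_0$ and $B\ge2A$, some initialization has $W(\rho_t)\le3/4$ for all $t\le cB^2e^{A/4}$.
\end{proposition}

\begin{proof}
The kernel is the covariance of the process $\operatorname{sign}\cos(z-U)$ for uniform $U$, so it is positive semidefinite. The allocation $Z=X$ has welfare one. From a rotation-invariant initialization, constant prices balance every round. The offset $Y_t=Z_t-X$ is then a reversible Markov chain. Its stationary pair measure, without normalization, has density
\[
\exp\bigl(AF(y)+AF(y')-B\,\dist(y,y')\bigr)\,.
\]
Let $\kappa$ be the marginal of this measure, $T$ the transition operator, and $\mathcal E$ the Dirichlet form on $L^2(\kappa)$.

Set $h(y)=\min\{1,\max\{0,-2\cos y\}\}$ and $J=\{-1/2\le\cos y\le0\}$. The function $F$ is $1$-Lipschitz, is at most $1/4$ on $J$, and satisfies $F\le1-h/2$. If a shortest arc from $y$ to $y'$ meets $J$, the pair density is at most $e^{A/2-B\dist(y,y')/2}$. This applies whenever $y\in J$ or $h(y)\ne h(y')$. Within distance $1/8$ of $\pi$, we have $h=1$ and $F\ge3/8$. Up to absolute constants, therefore,
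\[
\mathcal E(h)\lesssim e^{A/2}B^{-3},\qquad\kappa(J)\lesssim e^{A/2}B^{-1},\qquad\kappa(h)\gtrsim e^{3A/4}B^{-1}\,.
\]
Draw $Y_0$ from $h\,d\kappa/\kappa(h)$, independently of $X$. The spectral theorem and the inequality $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ give
\[
\E h(Y_t)=\frac{\langle h,T^th\rangle_\kappa}{\kappa(h)}\ge\frac{\kappa(h)-\kappa(J)-t\mathcal E(h)}{\kappa(h)}\ge1-Ce^{-A/4}\Bigl(1+\frac t{B^2}\Bigr)\,.
\]
In the stated range this is at least $1/2$, so $\E F(Y_t)\le3/4$.
\end{proof}

\subsection{Which kernels obey the principle}

Theorem~\ref{thm:converge} holds for every continuous symmetric kernel with values in $[-1,1]$. Positive semidefiniteness makes the welfare bound uniform in $\beta$. If we give up uniformity, there is an exact criterion.

\begin{proposition}[Characterization]
For a continuous symmetric kernel $k:\cZ^2\to[-1,1]$, the following are equivalent.
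\begin{enumerate}
\item[(i)] For every type distribution, every signal continuous in the item, and all $\alpha>0$ and $\beta\ge0$, we have $W(\rho^*)\to\OPT$ as $\tau\to0$.
\item[(ii)] $2k(z,z')\le k(z,z)+k(z',z')$ for all $z,z'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $\gamma\in\Pi$, resample both items independently within the cells of a finite partition. This makes $\KL(\gamma\|1)$ finite, and it changes $V$ arbitrarily little if the cells are small. So Claim~\ref{claim:descent}(a) implies $V(\gamma^*)\to\sup_\Pi V$ as $\tau\to0$. Let $k_0=\int k(z,z)\,d\mu$.

Assume (ii). Then $V(\gamma^*)\le2\alpha W(\rho^*)+\beta k_0$. Laws with $Z'=Z$ show that $\sup_\Pi V\ge2\alpha\OPT+\beta k_0$, and (i) follows.

Suppose (ii) fails at $(z,z')$. Exchanging equal small masses near $z$ and $z'$ gives a coupling of $\mu$ with itself for which $\E k\ge k_0+c$, with $c>0$. Take $\cX=\cZ$, $\nu=\mu$, $f^*=1-\dist/\mathrm{diam}(\cZ)$, and $\beta>2\alpha/c$. If $W(\rho^*)\to\OPT=1$, then $\dist(Z,Z')\to0$ in probability under $\gamma^*$. Hence $V(\gamma^*)\to2\alpha+\beta k_0<\beta(k_0+c)\le\sup_\Pi V$, a contradiction.
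\end{proof}

\section{Conclusion}

Under a fixed exposure budget, retraining improves an explicit objective in every round: welfare under the stable signal, less a penalty comparable to mutual information. Positive semidefinite feedback can slow this process, but its strength does not enter the welfare guarantee. A platform whose data mostly reflect its own past choices can therefore still learn who should get what.

The results have a definite scope. They concern an infinite population, with symmetric feedback that remembers one round. The budget is given, so retraining learns how to distribute each item and not how much exposure the item deserves. The polynomial rates require a connected catalog, and we have not optimized the exponents in Theorem~\ref{thm:convex}. Whether its exponential dependence on dimension is necessary remains open.

\end{document}
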